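# Can a rational agent treat all moments alike?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A default about time stands for infinitely many conditional assertions, and two such schemata may already lack a rational closure. We show that every shift-invariant propositional knowledge base nevertheless has a shift-invariant rational extension with the same consistent formulas. A countable group can play the role of the shifts, in all its actions by renamings, exactly when any two of its nonempty finite subsets have a common left multiple. For finitely many schemata over integer time, the extension may be given by finitely many blocks of defaults, each indifferent to time, chronological or anti-chronological. This yields a cumulative operation that coincides with rational closure on admissible bases. With times written in unary, deciding its conclusions is PSPACE-complete, and so is deciding membership in all shift-invariant rational extensions. Preferential entailment, the weakest of the three notions, is EXPSPACE-complete.

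## 1 Introduction

### 1.1 Background

Lehmann and Magidor [11] argue that the conclusions drawn from a conditional knowledge base should form a rational relation, and they propose one, the rational closure. They prove that it exists for admissible bases, which include the finite ones. They also exhibit a base that has none:

$$p^n\mid\!\sim p^{n+2},\qquad p^{n+2}\mid\!\sim\neg p^{n}\qquad(n\in\mathbb Z).\tag{1}$$

Their proof shows that no candidate respects all the symmetries of (1).

This base consists of two schemata with an integer index, which is how defaults about time are ordinarily written. Three things may be asked of an agent holding such defaults. Its conclusions should be *rational*. They should be *faithful*, declaring nothing impossible unless the base does. They should be *stationary*, unchanged when the origin of time is moved. We ask whether these demands can always be met together, in what form, and at what cost.

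They can always be met. For finitely many schemata, the only new ingredient is a direction of time: some defaults must receive priorities that rise or fall with their date. The costs are as follows, for integer time written in unary.

| Conclusions | Finite base [11] | Finitely many schemata |
|---|---|---|
| preferential entailment | co-NP-complete | EXPSPACE-complete |
| inconsistency of a formula | co-NP-complete | PSPACE-complete |
| those common to all rational extensions (stationary ones, for schemata) | same as preferential | PSPACE-complete |
| those of a cumulative, faithful, rational operation | polynomially many satisfiability tests | PSPACE-complete (Theorem 3) |

Since PSPACE differs from EXPSPACE, a rational agent can endorse all preferential consequences with provably less memory than is needed to recognize them.

We know of no earlier treatment of this question. The preferential temporal logic of [5] has a different subject, since it orders the instants of one history, whereas we order histories. Closer work is discussed after the results it concerns.

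### 1.2 Plan of this paper

Section 2 fixes notation and proves three elementary lemmas. Section 3 characterizes the groups of symmetries that a faithful rational extension can always keep. Section 4 derives a finite normal form in the case of time. Section 5 uses it to build a closure operation and establishes the last column of the table.

## 2 Rational relations and rankings

### 2.1 Introduction

Languages are propositional, and languages and groups are countable. We use the terminology of [11] and the numbering of its arXiv version.

A world *verifies* $\alpha\mid\!\sim\beta$ if it satisfies $\alpha\wedge\beta$, and *violates* it if it satisfies $\alpha\wedge\neg\beta$. A set of worlds *meets* $\alpha$ if it contains a model of $\alpha$. The set of assertions true in all preferential models of a base $K$ is $K^p$. A formula $\alpha$ is *consistent* for $K$ if $\alpha\mid\!\sim\mathbf{false}$ is not in $K^p$. A rational relation containing $K$ is *faithful* if it has the same consistent formulas as $K$.

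In a ranked model, $\rho(\alpha)$ denotes the least height of a state satisfying $\alpha$, or $\infty$ if there is none. The model satisfies $\alpha\mid\!\sim\beta$ iff $\rho(\alpha)=\infty$ or $\rho(\alpha)<\rho(\alpha\wedge\neg\beta)$.

We use these facts from [11].

**(F1)** Each member of $K^p$ follows from a finite part of $K$, and belongs to every rational extension of $K$ (Theorem 2, Corollary 1).

**(F2)** The rational relations are those defined by ranked models (Theorem 5). Every base has a faithful rational extension (Lemma 18).

**(F3)** Put $C_0=K$. Let $U_\tau$ be the set of worlds violating no member of $C_\tau$, and $C_{\tau+1}$ the set of members of $C_\tau$ whose antecedent $U_\tau$ does not meet. Intersect the $C_\tau$ at limits. The *rank* of $\alpha$ is the least $\tau$ such that $U_\tau$ meets $\alpha$, and $K$ is *admissible* if every consistent formula has a rank. In that case the rational closure exists. It contains $\alpha\mid\!\sim\beta$ iff $\alpha$ has no rank, or some $U_\tau$ meets $\alpha$ but not $\alpha\wedge\neg\beta$ (Theorem 7, Corollary 6).

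### 2.2 Three lemmas

**Definition 1.** A *ranking* is a total preorder $\preceq$ on formulas such that (a) $\alpha\models\beta$ implies $\beta\preceq\alpha$, and (b) $\alpha\preceq\alpha\vee\beta$ or $\beta\preceq\alpha\vee\beta$.

The next lemma is well known (compare [7]).

**Lemma 1.** *Given a ranking, put $\alpha\mid\!\sim\beta$ iff $\mathbf{false}\preceq\alpha$ or $\alpha\prec\alpha\wedge\neg\beta$. This relation is rational.*

**Proof.** Equivalent formulas tie, $\mathbf{false}$ is greatest, and a disjunction ties with its lesser disjunct. This gives Reflexivity, Left Logical Equivalence, Right Weakening, And and Or. Suppose $\alpha\mid\!\sim\gamma$, and suppose that $\alpha\mid\!\sim\beta$ holds or $\alpha\mid\!\sim\neg\beta$ fails. Then $\alpha\wedge\beta$ ties with $\alpha$. Since $\alpha\wedge\neg\gamma\preceq\alpha\wedge\beta\wedge\neg\gamma$, we get $\alpha\wedge\beta\mid\!\sim\gamma$. This gives Cautious and Rational Monotonicity. ∎

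A chain of sets of worlds, called *spheres* after Lewis [12], defines a ranking: $\alpha\preceq\beta$ iff every sphere meeting $\beta$ meets $\alpha$. Its rational relation contains $\alpha\mid\!\sim\beta$ iff no sphere meets $\alpha$, or some sphere meets $\alpha$ but not $\alpha\wedge\neg\beta$.

Let $I$ be the set of members of $K$ with inconsistent antecedent, and $P(K)$ the set of worlds satisfying no inconsistent formula.

**Lemma 2.** *A world is in $P(K)$ iff it satisfies no antecedent from $I$, iff it violates no member of $I$. A formula is consistent iff $P(K)$ meets it. Moreover $I\subseteq C_\tau$ and $U_\tau\subseteq P(K)$ for all $\tau$.*

**Proof.** Take a ranked model of a faithful rational extension. Its labels lie in $P(K)$ and meet every consistent formula, which proves the second sentence. If $w$ violates no member of $I$, adding a top state labeled $w$ leaves a model of $K$, so $w\in P(K)$. The other implications of the first sentence are trivial. The third sentence follows by induction on $\tau$. ∎

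Our last lemma is essentially Adams' criterion [1]. The proof follows that of [11, Theorem 4].

**Lemma 3.** *The assertion $\alpha\mid\!\sim\beta$ is in $K^p$ iff it has a* certificate: *a finite $S\subseteq K$ such that every world that violates no member of $S$, and satisfies $\alpha$ or an antecedent from $S$, satisfies $\alpha\wedge\beta$.*

**Proof.** Given a certificate, let $\delta$ be the disjunction of $\alpha$ and the antecedents from $S$. In a model of $K$, a minimal $\delta$-state violates no member of $S$, so it satisfies $\alpha\wedge\beta$. By smoothness, every minimal $\alpha$-state is then a minimal $\delta$-state, and satisfies $\beta$.

Suppose there is no certificate, and let $S_0\subseteq K$ be finite. Given $S_j$, choose a world $w_j$ showing that it is not a certificate. Stop if $w_j\models\alpha$. Otherwise obtain $S_{j+1}\subsetneq S_j$ by deleting the assertions whose antecedent $w_j$ satisfies. The process stops, and the chain $w_0\prec w_1\prec\cdots$ is a model of $S_0$ that refutes $\alpha\mid\!\sim\beta$. Apply (F1). ∎

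## 3 Invariant rational extensions

### 3.1 Introduction

Let a group $G$ act by renaming variables. One would like to complete an invariant base by making one comparison at a time, but each comparison now commits us to all its translates. The following condition says exactly when this is always harmless.

**Definition 2.** A group *has common multiples* if, for all nonempty finite subsets $A,B$, there are nonempty finite subsets $X,Y$ with $XA=YB$.

### 3.2 A selection lemma

Let $G$ act on a set $E$. A *clause* is a pair $(A,b)$ with $b\in E$ and $A\subseteq E$ finite and nonempty. It is read "some element of $A$ is strictly below $b$". Given a set $\Gamma$ of clauses, $b$ is *supported in* $S$ if $(A,b)\in\Gamma$ for some $A\subseteq S$. A *trap* is a nonempty finite $S$ all of whose elements are supported in $S$. Clauses that are all true in some total preorder have no trap, since a least element of $S$ is unsupported.

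**Lemma 4.** *Let $G$ have common multiples, and let $\Gamma$ be invariant and have no trap. Then some invariant strict partial order on $E$ makes every clause of $\Gamma$ true.*

**Proof.** By Zorn's lemma, enlarge $\Gamma$ to a maximal invariant set without a trap. We claim that if $(A_0\cup A_1,b)\in\Gamma$, with both $A_i$ nonempty, then one of the $(A_i,b)$ is in $\Gamma$.

Otherwise, for $i=0,1$, adding the orbit of $(A_i,b)$ creates a trap $S_i$. Each element of $S_i$ that $\Gamma$ does not support in $S_i$ has the form $gb$ with $gA_i\subseteq S_i$. Choose one such $g$ for each of these elements, and let $T_i$ be the set of choices. It is finite, and it is nonempty because $\Gamma$ has no trap. Take nonempty finite $X_i$ with $X_0T_0=X_1T_1$, and put
$$S=X_0S_0\cup X_1S_1 .$$

Consider $xs$, with $x\in X_i$ and $s\in S_i$. If $\Gamma$ supports $s$ in $S_i$, it supports $xs$ in $xS_i$. If not, $s=gb$ with $g\in T_i$. For both $j=0,1$ we can write $xg=x_jg_j$ with $x_j\in X_j$ and $g_j\in T_j$. Hence $xgA_j\subseteq x_jS_j\subseteq S$, and the translate of $(A_0\cup A_1,b)$ by $xg$ supports $xs$ in $S$. Thus $S$ is a trap for $\Gamma$, a contradiction.

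By the claim, every $(A,b)\in\Gamma$ has some $a\in A$ with $(\{a\},b)\in\Gamma$. These singleton clauses form an invariant binary relation. It is acyclic, since a cycle is a trap. Take its transitive closure. ∎

### 3.3 The characterization theorem

**Theorem 1.** *For a countable group $G$ the following are equivalent.*

1. *For every action of $G$ by renamings, every invariant base has an invariant faithful rational extension.*
2. *$G$ has common multiples.*

**Proof.** Assume 2, and let $K$ be invariant. Let $E$ consist of the pairs $(\alpha,i)$ with $\alpha$ consistent and $i\in\mathbb N$. The group acts on the first component. The second component will let us express weak comparisons by strict ones. Take the following clauses, whenever their right side lies in $E$, omitting from the left side any pair outside $E$:

- (i) $(\{(\beta,i)\},(\alpha,j))$, for $\alpha\models\beta$ and $i<j$;
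- (ii) $(\{(\alpha,i),(\beta,i)\},(\alpha\vee\beta,i+1))$;
- (iii) $(\{(\alpha,i)\},(\alpha\wedge\neg\beta,j))$, for $\alpha\mid\!\sim\beta$ in $K$ and all $i,j$.

Take a ranked model of any faithful rational extension, and compare pairs lexicographically by $(\rho(\alpha),i)$. All left sides are nonempty and all clauses are true, so there is no trap. Lemma 4 gives an invariant strict order $\sqsubset$ making the clauses true.

For consistent formulas define
$$\alpha\preceq\beta\iff\text{for every $i$ there is $j$ with }(\alpha,i)\sqsubset(\beta,j),$$
and put the inconsistent formulas in a single class above them. This relation is invariant and transitive. By (i) it satisfies (a) of Definition 1.

Let $\alpha\vee\beta$ be consistent. By (ii), one disjunct, say $\alpha$, satisfies $(\alpha,i)\sqsubset(\alpha\vee\beta,i+1)$ for infinitely many $i$. By (i), $(\alpha,i')\sqsubset(\alpha,i)$ for $i'<i$. Hence $\alpha\preceq\alpha\vee\beta$. This proves (b), and (a) and (b) imply totality.

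The rational relation of this ranking is invariant and has the same consistent formulas as $K$. Let $\alpha\mid\!\sim\beta$ be in $K$. It is clearly in the relation if $\alpha\wedge\neg\beta$ is inconsistent. Otherwise, $\alpha\wedge\neg\beta\preceq\alpha$ and (iii) would give a cycle of $\sqsubset$, so $\alpha\prec\alpha\wedge\neg\beta$. This proves 1.

Now suppose that $A$ and $B$ have no common multiple. Take variables $a_x,b_x$ for $x\in G$, with $G$ multiplying indices on the left. Write $p_x$ for $a_x\vee b_x$. Let $K$ consist of all translates of
$$\bigvee_{x\in A}p_x\mid\!\sim\bigwedge_{x\in A}\neg a_x,\qquad \bigvee_{x\in B}p_x\mid\!\sim\bigwedge_{x\in B}\neg b_x .$$

Let $S\subseteq G$ be finite and nonempty. It cannot be both a union of left translates of $A$ and a union of left translates of $B$. If some $x\in S$ lies in no translate of $A$ contained in $S$, create a state satisfying only $a_x$. Otherwise pick $x$ in no translate of $B$ contained in $S$, and create a state satisfying only $b_x$. Delete $x$ and repeat, placing each new state above the earlier ones.

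The first deleted element of a translate $gA\subseteq S$ receives the letter $b$, and the first of a translate $gB\subseteq S$ receives $a$. So this model satisfies every assertion of $K$ with indices in $S$. By (F1), every $p_x$ is consistent.

Suppose $K$ had an invariant faithful rational extension. For a given $x$, it cannot contain both $p_x\mid\!\sim\neg a_x$ and $p_x\mid\!\sim\neg b_x$. Say it omits the first. By invariance it does so for every $x$. In a ranked model, choose $x\in A$ with $\rho(p_x)$ least. Some minimal $p_x$-state satisfies $a_x$, and this state refutes the first displayed assertion. So 1 fails. ∎

**Corollary 1.** *Condition 1 holds for abelian groups and for locally finite groups. It fails for every non-amenable group.*

**Proof.** In an abelian group $BA=AB$. If $A$ and $B$ lie in a finite subgroup $H$, then $HA=HB$.

Suppose $G$ has common multiples, and let $g_1,\dots,g_l$ and $n$ be given. By induction on $l$, the sets $\{1,g_i,\dots,g_i^{n-1}\}$ have a common left multiple $S$. If $s\in S$ and $sg_i\notin S$, then $s,sg_i^{-1},\dots,sg_i^{1-n}$ are distinct members of $S$, and different such $s$ give disjoint runs. Hence $|Sg_i\setminus S|\le |S|/n$ for every $i$. This is Følner's condition for amenability. ∎

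### 3.4 Comparison with Pruss's work

Pruss [15] proved that a preorder invariant under an abelian group extends to an invariant total preorder that keeps its strict comparisons. He also noted that reflections obstruct this. Caradonna and Chambers [4] treat commuting families of transformations. These theorems do not provide condition (b), which ties each disjunction to one of its disjuncts.

For abelian groups, the case split in Lemma 4 is akin to Lorenzen's regularization (see [6]) and to Kopczyński's merging of two strategies [10]. Definition 2 is the Ore condition for finite subsets. For its analogue in group rings, and the link with amenability there, see [2].

## 4 Stratifications

### 4.1 Introduction

We now specialize to time. There are $k$ *fluents*, and a variable $p^n$ for each fluent $p$ and each $n\in\mathbb Z$. We write $\alpha^n$ for $\alpha$ with all times increased by $n$. *Stationary* means invariant under this shift.

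A *schematic base* $K$ is given by a finite list of *schemata* $\sigma_i=(\alpha_i\mid\!\sim\beta_i)$, $1\le i\le m$, with times in $[0,r]$. It consists of all *instances* $\sigma_i^n$, and we call $n$ the time of the instance. The sets $I$ and $C_\tau$ are stationary, so we regard them as sets of schemata. Let $h\le m$ be least with $C_h=C_{h+1}$.

The *window* of a world at time $n$ lists the values of the fluents at times $n,\dots,n+r$. There are $M=2^{k(r+1)}$ windows. Worlds correspond to two-way infinite paths in the graph that joins properly overlapping windows. Whether a world verifies or violates $\sigma_i^n$ depends only on its window at $n$.

### 4.2 The relation defined by a stratification

**Definition 3.** A *stratification* $D$ of a list of $m$ schemata consists of:

- disjoint nonempty sets of schemata $B_1,\dots,B_q$, the *blocks*, where $q\ge0$;
- a *slope* $\varepsilon_j\in\{-1,0,1\}$ for each block;
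- an *offset* $c_i\in\mathbb N$ for each $\sigma_i$ in a block, equal to $0$ if the slope is $0$.

A block of slope $0$ is *flat*. The schemata in no block form the *remainder*. For $\sigma_i\in B_j$, the *level* of $\sigma_i^n$ is the pair $(j,\ \varepsilon_jmn+c_i)$. Levels are ordered lexicographically.

Let $P_D$ be the set of worlds satisfying no antecedent of an instance of the remainder. For $t\in\mathbb Z\cup\{-\infty\}$ put
$$W_{j,t}=\{w\in P_D: w\text{ violates no instance of level}\ge(j,t)\}.$$
Write $F_j=W_{j,-\infty}$ and $F_{q+1}=P_D$. These sets form a chain of spheres. The shift maps $W_{j,t}$ onto $W_{j,t+\varepsilon_jm}$, so the rational relation $R_D$ of the chain is stationary.

**Definition 4.** $D$ is *valid* if, for each $j$ and each $\sigma_i\in B_j$, some world of $W_{j,c_i}$ verifies $\sigma_i^0$. Such a world is a *witness* for $\sigma_i$.

**Lemma 5.** *If $D$ is a valid stratification of the schemata of $K$, then $K\subseteq R_D$, and the schemata in blocks have antecedents consistent for $K$.*

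**Proof.** No sphere meets an antecedent from the remainder. For $\sigma_i\in B_j$, the sphere $W_{j,c_i}$ meets $\alpha_i$ but not $\alpha_i\wedge\neg\beta_i$. Conclude by stationarity and (F1). ∎

### 4.3 A normal form theorem

**Lemma 6.** *Let $R\supseteq K$ be stationary and rational, and fix a ranked model of $R$. There is a valid stratification whose remainder consists of the schemata with $\rho(\alpha_i)=\infty$, and whose levels compare as the values $\rho(\alpha_i^n)$ do.*

**Proof.** Let $\Omega$ be the ordered set of values $\rho(\alpha_i^n)\neq\infty$. For formulas consistent for $R$, the inequality $\rho(\alpha)<\rho(\beta)$ says that $\alpha\vee\beta\mid\!\sim\neg\beta$ is in $R$. So the shift induces an order automorphism $\theta$ of $\Omega$, with at most $m$ orbits.

Call $x$ and $y$ equivalent if $\theta^ax\le y\le\theta^bx$ for some integers $a,b$. The classes are convex unions of orbits. Each class gives a block, and we order the blocks as the classes are ordered. Pick $x$ in a class.

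If $\theta x=x$, the class is $\{x\}$, and we use slope $0$. If $\theta x>x$, each member of the class is uniquely $\theta^nz$ with $x\le z<\theta x$. There are at most $m$ such $z$, one per orbit. Number them increasingly from $0$, and send $\theta^nz$ to $mn$ plus the number of $z$. This order embedding sends $\rho(\alpha_i^n)$ to $mn+c_i$ for some $c_i$. Adding a constant makes the offsets nonnegative. If $\theta x<x$, use $\theta^{-1}$ and slope $-1$.

The label of a minimal $\alpha_i$-state verifies $\sigma_i^0$ and lies in $P_D$. If it violates $\sigma_l^n$, then $\rho(\alpha_l^n)<\rho(\alpha_i)$. So it is a witness. ∎

Call the offsets *small* if they are less than $m^2(M+1)$.

**Lemma 7.** *A valid stratification can be turned into a valid one with small offsets, by splitting non-flat blocks and subtracting a constant from the offsets of each block.*

**Proof.** Consider a block of slope $1$; for slope $-1$, read paths backwards. Suppose it is a union $L\cup H$ of nonempty parts, where $c$ is the largest offset in $L$ and all offsets in $H$ are at least $c+m(M+1)$. Replace it by $L$ followed by $H$. The witnesses of schemata outside $L$ remain witnesses.

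Let $w$ be the old witness for $\sigma_i\in L$, and put $n_0=\lfloor(c_i-c)/m\rfloor\le0$. In the old ordering:

- every instance from $L$ at or above the level of $\sigma_i^0$ has time at least $n_0$;
- every instance from $H$ with time at least $n_0-M$ is strictly above $\sigma_i^0$, because $m(n_0-M)+c+m(M+1)>c_i$.

Two of the windows of $w$ at times $n_0-M,\dots,n_0$ coincide. Keep the path from the earlier of the two onwards, and repeat the cycle between them forever into the past.

Every window of the new world is a window of $w$ at a time at least $n_0-M$. So the new world lies in $P_D$ and violates no instance from $H$ or from a later block. It agrees with $w$ from time $n_0$ on. It is therefore a witness for $\sigma_i$ in the new stratification.

After fewer than $m$ splittings, consecutive offsets in a block differ by less than $m(M+1)$. Subtract the least offset of each block. ∎

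**Theorem 2.** *Every schematic base $K$ has a valid stratification $D$ with small offsets, whose remainder is $I$ and whose first $h$ blocks are the flat blocks $C_0\setminus C_1,\dots,C_{h-1}\setminus C_h$. The relation $R_D$ is a stationary faithful rational extension of $K$, and $F_{\tau+1}=U_\tau$ for $0\le\tau\le h$.*

**Proof.** Corollary 1 gives a stationary faithful rational extension, and Lemma 6 turns it into a valid stratification with remainder $I$. By Lemma 2, $P_D=P(K)$.

Take the schemata outside $C_h$ out of their blocks, discard empty blocks, and put the stated flat blocks in front. The schemata left behind keep their witnesses. Lemma 2 gives $F_{\tau+1}=U_\tau$. This set meets the antecedent of every schema in $C_\tau\setminus C_{\tau+1}$, and so contains a witness for it. Finally apply Lemmas 7 and 5. Faithfulness follows from $P_D=P(K)$. ∎

Admissibility now acquires a temporal meaning.

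**Corollary 2.** *A schematic base fails to be admissible iff, in every stationary faithful rational extension, some sequence $(\rho(\alpha_i^n))_{n\in\mathbb Z}$ is strictly monotone.*

**Proof.** In the rational closure of an admissible base these sequences are constant, since ranks are invariant. Conversely, if some such extension has no strictly monotone sequence, Lemma 6 gives only flat blocks. If $C_h\ne I$, consider the first block containing a schema of $C_h$. Its witness lies in $U_h$, contradicting $C_{h+1}=C_h$. So $C_h=I$ and $U_h=P(K)$, and $K$ is admissible. ∎

### 4.4 Comparison with the work of Pearl and Shoham

With flat blocks only, validity is the tolerance condition of Adams [1] and Pearl [14]. A block of slope $-1$ gives priority to earlier instances, and so postpones violations. This is a form of Shoham's chronological preference [16], with a delay for each schema. Shoham adopts that preference as a principle. Lemma 6 shows that it and its mirror image are the only ways in which a stationary rational agent can order the instances of a schema unequally.

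## 5 Computing what a schematic base entails

### 5.1 Introduction

An input consists of the fluents, the schemata and a query. Times are written in unary and offsets in binary. We use Savitch's theorem freely. *Imposing* a formula $\varphi$ means adding the schema $\neg\varphi\mid\!\sim\mathbf{false}$.

### 5.2 Computing with stratifications

**Lemma 8.** *Validity of $D$ and membership in $R_D$ are decidable in polynomial space.*

**Proof.** First we test whether $W_{j,t}$ meets a formula $\gamma$ with times in $[-s,s]$, where $t$ is $-\infty$ or is given in binary. The windows allowed at time $n$ depend on $n$ only through the comparisons $\varepsilon_jmn+c_i\ge t$. So they are constant for $n\ge T$ and for $n\le-T$, for some $T\ge s$ with polynomially many digits.

Guess a path of allowed windows from time $-T-M$ to time $T+M$, one window at a time, and check $\gamma$ on the way. A window repeats at each end, so the part between $-T$ and $T$ extends to a world of the sphere. The set $P_D$ is handled in the same way. This test decides validity.

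For membership it remains to bound $t$. Let $c$ be the largest offset and $t_0=m(s+M)+c$. We claim that the answer to the test is constant for $t\ge t_0$, and constant for $t\le-t_0$. This is trivial for a flat block, and by symmetry we may take slope $1$.

A model of $\gamma$ in any $W_{j,t}$ lies in $F_{j+1}$, and violates no instance from $B_j$ from some time $n\ge s$ on. Cutting cycles out of its path between $s$ and $n$, we reach $n\le s+M$. The result is a model of $\gamma$ in $W_{j,t_0}$.

A model of $\gamma$ in $W_{j,-t_0}$ violates no instance from $B_j$ at times at least $-s-M$. Repeating into the past a cycle found between $-s-M$ and $-s$ gives a model of $\gamma$ in $F_j$.

This proves the claim. It therefore suffices to test $\alpha$ and $\alpha\wedge\neg\beta$ against $P_D$ and the spheres with $|t|\le t_0$. ∎

**Lemma 9.** *Consistency of a formula for a schematic base is PSPACE-complete.*

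**Proof.** By Lemma 5 and Theorem 2, a schema is outside $I$ iff it lies in a block of some valid stratification with small offsets. These stratifications can be enumerated in polynomial space. Knowing $I$, test whether $P(K)$ meets the formula.

Hardness is the familiar argument for linear temporal logic [17]. Let the fluents at one time encode a configuration of a halting deterministic polynomial-space machine. Impose that each configuration is followed by its successor, that acceptance is followed by the initial configuration, and that rejection never occurs. By Lemma 2, "the configuration at time $0$ is initial" is consistent iff the machine accepts. ∎

### 5.3 A closure operation and its global properties

**Theorem 3.** *For each finite set of fluents there is an operation $K\mapsto K^*$ on schematic bases with the following properties.*

1. *$K^*$ is a stationary faithful rational extension of $K$.*
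2. *If $K$ is admissible, $K^*$ is its rational closure.*
3. *(Loop) If $K_{i+1}\subseteq K_i^*$ for all $i$ modulo $n$, then all the $K_i^*$ are equal. In particular, $K\subseteq K'\subseteq K^*$ implies $K'^*=K^*$.*
4. *Membership in $K^*$, with the fluents and $K$ as part of the input, is PSPACE-complete.*

**Proof.** Consider all stratifications of all lists of schemata over the given fluents. Order them by the length of their descriptions, and then alphabetically. Say that $D$ *suits* $K$ if

- $K\subseteq R_D$ and $P_D=P(K)$, and
- for some $j$, the first $j$ blocks are flat and $\{F_1,\dots,F_{j+1}\}=\{U_0,\dots,U_h\}$.

By Theorem 2, some $D$ of polynomial length suits $K$. Let $K^*=R_D$ for the first $D$ that suits $K$. Property 1 is immediate. The $U_\tau$ form an initial segment of the chain of spheres, so property 2 follows from (F3).

For property 3, suppose that $D$ suits $K$ and $K'\subseteq R_D$. A formula inconsistent for $K'$ is inconsistent for $R_D$, so $P(K)\subseteq P(K')$.

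We show by induction that $U_\tau(K)\subseteq U_\tau(K')$, putting $U_{-1}=\emptyset$. Let $\alpha\mid\!\sim\beta$ be in $C_\tau(K')$. Then $U_{\tau-1}(K')$ does not meet $\alpha$, so neither does $U_{\tau-1}(K)$. Hence every sphere meeting $\alpha$ includes $U_\tau(K)$. Since the assertion is in $R_D$, no world of $U_\tau(K)$ violates it. This completes the induction.

Around a loop all these inclusions are equalities. So the stratification chosen for $K_i$ suits $K_{i+1}$, and the one chosen for $K_{i+1}$ comes no later in the ordering. All the choices therefore coincide.

For property 4, compute $I$ as in Lemma 9, and the $C_\tau$ by the test of Lemma 8. Each of $P_D$, $P(K)$, $F_j$ and $U_\tau$ is the set of models of all shifts of one explicitly given formula. One such set is included in another iff it does not meet the negation of the other's formula, which the same test decides. The inclusion $K\subseteq R_D$ needs one query per schema. Thus the first suitable $D$ can be found and queried in polynomial space. Hardness follows from faithfulness and Lemma 9. ∎

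### 5.4 Stationary ranked entailment

Let $K^s$ be the intersection of all stationary rational extensions of $K$. Without the word "stationary" this would be $K^p$ [11, Theorem 6]. With it, more may follow.

For the schema $p^0\vee p^2\mid\!\sim\neg p^2$, stationarity makes $\rho(p^n)$ strictly increasing or always $\infty$. So $K^s$ contains $p^0\vee p^1\mid\!\sim\neg p^1$. But $K^p$ does not, since a model of a finite part may put all odd times before all even ones.

**Theorem 4.** *For schematic bases, membership in $K^s$ is PSPACE-complete.*

**Proof.** Hardness follows from Lemma 9 and $K^p\subseteq K^s\subseteq K^*$.

For the upper bound we treat the denial of the query as negative knowledge, in the sense of Booth and Paris [3]. Shift the query $\alpha\mid\!\sim\beta$ into $[0,r]$, enlarging $r$ if necessary. Add $\kappa=(\alpha\mid\!\sim\neg\beta)$ to the list of schemata. Make one change in the definition of $W_{j,t}$: an instance of $\kappa$ excludes its violators only if its level is *strictly* above $(j,t)$. The spheres still form a stationary chain.

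We claim that the query is outside $K^s$ iff some stratification with small offsets, valid in this sense, has $\kappa$ in a block. The latter condition is decidable in polynomial space by the test of Lemma 8.

Given such a $D$, we have $K\subseteq R_D$ as in Lemma 5. The spheres from the level of $\kappa^0$ upwards meet $\alpha\wedge\neg\beta$, and those below it do not meet $\alpha\wedge\beta$. So $R_D$ omits the query.

Conversely, let a stationary rational extension omit the query, so that $\rho(\alpha)=\rho(\alpha\wedge\neg\beta)\ne\infty$. Stratify the enlarged list as in Lemma 6. As witness for $\kappa$, take the label of a minimal $\alpha$-state satisfying $\neg\beta$. Any state violating $\kappa^n$ has height at least $\rho(\alpha^n)$, so all the witnesses meet the modified requirement. The proof of Lemma 7 applies unchanged, because its inequality for $H$ is strict. ∎

### 5.5 Preferential entailment

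For finite bases, entailment reduces to inconsistency by adding the single assertion $\alpha\mid\!\sim\neg\beta$ [11, Corollary 3]. That addition destroys stationarity. The next theorem and Lemma 9 show that no polynomial-time reduction can replace it. The layout of the computation in the lower bound is borrowed from work on countdown and one-counter games [9], following Hunter's hardness theorem for the latter [8].

**Theorem 5.** *For schematic bases, membership in $K^p$ is EXPSPACE-complete. Hardness holds for schemata that mention only three consecutive times.*

**Proof.** *Upper bound.* Assume that the query has times in $[0,r]$. Encode a finite $S\subseteq K$ as a word indexed by an interval containing $0$. The letter at $n$ is $\{i:\sigma_i^n\in S\}$, and position $0$ is marked.

A nondeterministic automaton with $O(M)$ states checks that $S$ is not a certificate. It guesses a path of windows violating no member of $S$. It requires $\alpha\wedge\beta$ to fail at the mark. It remembers whether it has seen $\alpha$ at the mark or an antecedent from $S$, and accepts if so. This is correct because every finite path extends to a world.

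By Lemma 3, the query is entailed iff some word with exactly one mark is rejected. Guess this word letter by letter, keeping the set of reachable states. This takes exponential space.

*Lower bound.* Take a deterministic exponential-space machine with its input built into the control. Choose $N\geq 3$, with polynomially many digits, so that the head starts at cell $0$ of a blank tape and stays within cells $0,\dots,N-3$. Let $\Sigma$ be the set of cell contents, including state information. It contains the blank $\Box$, the initial content $\mathsf{start}$ of cell $0$, and a symbol $\mathsf{acc}$ that appears iff the machine accepts. Halting configurations repeat.

Write the configurations, each of length $N$, one after another from position $0$, with blanks at negative positions. The resulting sequence $(d_n)$ satisfies
$$d_n=\Box\ \ (n<0),\qquad d_0=\mathsf{start},\qquad d_n=f(d_{n-N-1},d_{n-N},d_{n-N+1})\ \ (n>0),$$
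where $f$ is the local rule of the machine.

Use fluents $y$ and $e$, fluents $v_a,x_a$ for $a\in\Sigma$, fluents $u_\pi$ for $\pi=(\pi_{-1},\pi_0,\pi_1)\in\Sigma^3$, and the bits of a binary counter $z$. Impose the following formulas, which have polynomial size.

1. $y^{n+1}\to y^n\wedge\neg v_\Box^n$, and $y^n\wedge\neg y^{n+1}\to\neg v_{\mathsf{start}}^n$.
2. $v_a^n\wedge\neg y^n\to (z^n=N)\wedge\bigvee_{f(\pi)\ne a}u_\pi^n$.
3. $u_\pi^n\wedge (z^n>0)\to u_\pi^{n-1}\wedge (z^{n-1}=z^n-1)$.
4. $u_\pi^n\wedge (z^n=0)\to x_b^{n+j}$, for $j\in\{-1,0,1\}$ and $b\ne\pi_j$.
5. $e^n\leftrightarrow e^{n+1}$, and $e^n\to x_{\mathsf{acc}}^n$.

For each $a\in\Sigma$, add the schema with instances
$$[a,n]:\qquad v_a^n\vee x_a^n\mid\!\sim\neg x_a^n .$$
Read $[a,n]$ as the claim that $d_n=a$. It is violated exactly when $x_a^n$ holds. The query has $\alpha=\neg(y^0\wedge\neg y^1)$ and $\beta=\neg e^0$.

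Suppose $d_T=\mathsf{acc}$, and let $S=\{[d_n,n]:-N\le n\le T\}$. Consider a world that obeys 1–5 and violates no member of $S$. By 5 it satisfies $\beta$. Suppose it satisfies $\neg\alpha$ and an antecedent from $S$, so that some $v_{d_n}^n$ with $-N\le n\le T$ holds.

By 1, $y$ holds exactly at the times $\le0$, and $n>0$. By 2 and 3, there is a $\pi$ with $f(\pi)\ne d_n$ such that $u_\pi$ and $z=0$ hold at time $n-N$. Some $\pi_j$ differs from $d_{n-N+j}$. By 4 the world violates $[d_{n-N+j},\,n-N+j]$, which is in $S$. This is a contradiction.

By propositional compactness, finitely many instances of 1–5 suffice for these conclusions. Together with $S$ they form a certificate.

Now suppose that the machine does not accept, but that $S$ is a certificate. If $S$ contains a false claim, choose one, $[a,n]$, with $n$ least. Define a world as follows. Make $y$ true exactly at the times $\le0$, and make $v_a^n$ true. If $n>0$, let $\pi=(d_{n-N-1},d_{n-N},d_{n-N+1})$. In that case make $u_\pi$ true at times $n-N,\dots,n$, with counter values $0,\dots,N$, and make true the variables required by 4. All other variables are false.

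This world obeys 1–5. It violates only false claims with times less than $n$, hence no member of $S$. Yet it satisfies the antecedent of $[a,n]$ and $\neg\alpha$, which is impossible for a certificate.

So all claims in $S$ are true, and none has the form $[\mathsf{acc},n]$. The world in which $e$ and $x_{\mathsf{acc}}$ always hold, and nothing else does, then violates no member of $S$. It satisfies $\alpha\wedge\neg\beta$, again a contradiction. By Lemma 3, the query is entailed iff the machine accepts. ∎

### 5.6 A discussion of the construction

**Example 1 (The base of Lehmann and Magidor).** Put the two schemata of (1) in one block of slope $-1$, with offsets $4$ and $0$. Consider the world in which $p$ holds exactly at times $2,4,6,\dots$. It verifies $\sigma_1^2$ and $\sigma_2^0$, both of level $(1,0)$. It violates only $\sigma_2^2,\sigma_2^4,\dots$, which have lower levels. So the stratification is valid, and a single chronological block gives (1) a stationary faithful rational extension.

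**Example 2 (A forced choice of direction).** Take the schema $p^0\vee p^1\vee p^2\mid\!\sim\neg p^1$. Slopes $1$ and $-1$ are both valid, with witnesses satisfying only $p^0$ and only $p^2$ respectively. So every $p^n$ is consistent.

The preferential closure is invariant under all reflections of time, but no faithful rational extension is. Indeed, the reflections would force $\rho(p^0)=\rho(p^1)=\rho(p^2)$, contradicting the schema. The ordering of descriptions in Theorem 3 is arbitrary, and this example shows that some arbitrary choice cannot be avoided.

**Example 3 (Space as well as time).** With variables indexed by $\mathbb Z^2$, invariant faithful rational extensions still exist, by Corollary 1. They need not be computable. Myers [13] gives a finite set of Wang tiles that tiles the plane but has no recursive tiling. Impose its rules by finitely many schemata.

By Lemma 2, $\mathbf{true}$ is consistent. Given a decidable faithful rational extension, we could assign the variables one at a time, keeping the conjunction of our choices consistent. This would compute a tiling. So this base has no decidable faithful rational extension.

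## 6 Conclusion

Rationality, faithfulness and indifference to the origin of time are always compatible, although indifference to its direction may have to be given up. For finitely many schemata, all three can be had together with the Loop property in polynomial space, while preferential entailment is complete for exponential space.

Our operation is proved to equal rational closure only on admissible bases. Elsewhere it settles directions and delays by convention. Which choices an application should prefer is a question these results leave open.
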